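# The Exact Corruption Threshold of Tensor Robust Principal Component Analysis via Soft Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor robust principal component analysis (RPCA) seeks a tensor of low multilinear rank from data in which some entries are grossly corrupted. In experiments, gradient methods with soft thresholding survive a large constant fraction of random corruptions at ranks proportional to the dimension, up to a boundary that barely depends on the condition number. We determine the threshold of this approach exactly. The model is an $n_1\times n_2\times n_3$ Tucker tensor of proportional multilinear rank $(r_1,r_2,r_3)$. Its factors are uniformly random, and its core is arbitrary apart from a condition number bounded by a small power of the dimension. The corruptions are independent with an arbitrary symmetric law. The threshold is the Donoho–Tanner curve evaluated at $r_1r_2r_3/(n_1n_2n_3)$. Below it, a spectrally initialized gradient method with decaying soft thresholds converges linearly to the true tensor, in polynomial time. Above it, the true tensor is not a local minimizer of the $\ell_1$ loss, even if its factor matrices are given. Thus not knowing the three subspaces costs nothing. Over a wide range of ranks, the threshold exceeds the level at which a single matricization stops being identifiable.

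## 1 Introduction

In tensor RPCA one observes
$$\mathcal Y=\mathcal X_\star+\mathcal S_\star,\qquad \mathcal X_\star=(U_1^\star,U_2^\star,U_3^\star)\cdot\mathcal G_\star ,$$
where $U_k^\star\in\mathbb R^{n_k\times r_k}$ are the factor matrices, $\mathcal G_\star\in\mathbb R^{r_1\times r_2\times r_3}$ is the core, and $\mathcal S_\star$ collects the corruptions. The goal is to recover $\mathcal X_\star$.

Dong, Tong, Ma and Chi [1] proposed alternating soft thresholding with scaled gradient descent (ScaledGD). They proved exact recovery when the corrupted fraction of each fiber is at most of order $1/(\mu^2\kappa r_1r_2r_3)$, where $\mu$ is the incoherence and $\kappa$ is a condition number. Their experiments explore a very different regime, with dimension $100$, ranks up to $80$, and constant fractions of random corruptions. There they report a roughly linear trade-off between rank and corruption level, nearly independent of $\kappa$. At ranks proportional to the dimension, their theorem does not allow even one corrupted entry.

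This raises two questions. Where is the boundary? And does the tensor structure permit recovery when matrix structure does not?

### 1.1 Our approach

Let $Z$ be a standard Gaussian variable. For $\rho\in(0,1)$, let $\alpha_\star(\rho)$ be the unique $\alpha\in(0,1)$ solving
$$\min_{\lambda\ge0}\Big\{\alpha(1+\lambda^2)+(1-\alpha)\,\mathbb E(|Z|-\lambda)_+^2\Big\}=1-\rho. \tag{1}$$
This is the Donoho–Tanner curve [2, 3], in the form given in [4]. It is the fraction of errors that $\ell_1$ decoding corrects in a *known, uniformly random* subspace of relative dimension $\rho$.

**Theoretical guarantees.** We prove that the same curve, at $\rho=\lim r_1r_2r_3/(n_1n_2n_3)$, is the threshold of the nonconvex tensor problem with *unknown* factors. Below the curve, the $\ell_1$ loss grows linearly away from $\mathcal X_\star$ and has no spurious stationary point in a region that a spectral method can reach. A projected gradient method with soft thresholding then converges to $\mathcal X_\star$. Above the curve, the $\ell_1$ loss decreases from $\mathcal X_\star$ along a direction that changes only the core.

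The unknown factors add few parameters, but they cannot be treated as a small perturbation. A change of factors can be supported on a single slice, so the Frobenius-norm sharpness on which local analyses usually rest loses a power of the dimension. We work in $\ell_1$ throughout. The two main steps are a dual certificate that is nearly orthogonal to all slice directions at once, and a choice of Tucker factorization in which the low-rank manifold is nearly flat in $\ell_1$.

**Comparisons to prior art.** The nonconvex guarantees in [1, 5, 6] allow arbitrary corruption values, but the admissible fraction decays polynomially with the rank. Convex guarantees for random corruptions [7, 8, 9] allow constant fractions, but they lose logarithmic factors in the rank and do not identify a threshold. To our knowledge, no exact threshold was known for Tucker RPCA.

Our result has two limits of scope. It concerns random supports and signs. Also, our algorithm is a projected relative of ScaledGD with a much slower threshold schedule, and we do not prove the constant contraction rate of [1].

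### 1.2 Related works

**Provable matrix and tensor RPCA.** Random signs allow dense error correction for matrices [8]. The role of sharpness in factorized $\ell_1$ problems is developed in [10], and local optimality for factorized matrix RPCA is studied in [11]. Advantages of tensor methods under CP models appear in [12, 13].

**Universality of phase transitions.** Building $\ell_1$ certificates by approximate message passing is due to Bayati, Lelarge and Montanari [14]. We use the divergence-free iteration of [15, 16] and the conditioning method of [17]. Graph expansions give universality for deterministic $N\times N$ matrices with off-diagonal entries of size $N^{-1/2+o(1)}$; see [18, 19] and [20, Theorem 1.6]. The criterion of [21] asks that the fourth powers of the off-diagonal entries have row sums $O(1/N)$. The Kronecker projector that arises here has off-diagonal entries of order $N^{-1/6}$ and fourth-power row sums of order $N^{-1/3}$. We therefore prove the version we need, following the same expansion strategy.

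### 1.3 Notation and tensor preliminaries

Put $n=\max_k n_k$ and $N=n_1n_2n_3$. We identify tensors with vectors in $\mathbb R^N$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or spectral norm. The norm $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. The rows of the matricization $\mathcal M_k(\mathcal X)$ are the mode-$k$ slices of $\mathcal X$.

For $F=(U_1,U_2,U_3,\mathcal G)$, write $\mathcal X(F)=(U_1,U_2,U_3)\cdot\mathcal G$, so that $\mathcal M_1(\mathcal X(F))=U_1\mathcal M_1(\mathcal G)(U_3\otimes U_2)^\top$. The derivative of this map in the direction $E=(D_1,D_2,D_3,\mathcal H)$ is
$$J_F(E)=(U_1,U_2,U_3)\cdot\mathcal H+(D_1,U_2,U_3)\cdot\mathcal G+(U_1,D_2,U_3)\cdot\mathcal G+(U_1,U_2,D_3)\cdot\mathcal G .$$

Constants $c,C>0$ may depend on the fixed parameters of the model and may change between lines. We write $a=\tilde O(b)$ for $a\le C(\kappa\log n)^{p}\,b$ with an absolute exponent $p$. "With high probability" means with probability tending to one.

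## 2 Main results

### 2.1 Problem formulation

Let $n\to\infty$ with $\min_k n_k\ge cn$ and $r_k/n_k\to\rho_k\in(0,1)$. Set $\rho=\rho_1\rho_2\rho_3$.

**The low-rank tensor.** The $U_k^\star$ are independent and uniformly distributed among matrices with orthonormal columns. The core $\mathcal G_\star$ is deterministic, of multilinear rank $(r_1,r_2,r_3)$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest nonzero singular values over the three matricizations. We use the worst-case condition number $\kappa=\sigma_{\max}/\sigma_{\min}$, denoted $\kappa_s$ in [1], and assume
$$\kappa\le n^{c_0}$$
for a sufficiently small absolute constant $c_0>0$.

We choose units so that $\frac12\sqrt N\le\|\mathcal X_\star\|_F\le\sqrt N$. For the algorithm, this amounts to knowing the scale of $\mathcal X_\star$ within a factor of two. It gives $\sigma_{\min}\ge cn/\kappa$ and $cn\le\sigma_{\max}\le C\kappa n$.

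**The corruptions.** The entries of $\mathcal S_\star$ are i.i.d. and independent of the factors. Their law $\nu$ is symmetric, with $\nu(\{0\})=1-\alpha$ for a fixed $\alpha\in(0,1)$. Otherwise $\nu$ is arbitrary: it is unknown, may depend on $n$, and need not have any moments.

### 2.2 Proposed algorithm

As in [1], let $\mathcal L(F,\mathcal S)=\frac12\|\mathcal X(F)+\mathcal S-\mathcal Y\|_F^2$, and let $\mathcal T_\zeta(y)=\operatorname{sgn}(y)(|y|-\zeta)_+$ act entrywise. Put
$$\tau=n^{-1/5},\qquad \zeta_t=(1-n^{-3})^t .$$

> **Algorithm 1.** Input: $\mathcal Y$, the ranks, and a step size $\eta$.
>
> *Initialization.* Let $\tilde{\mathcal Y}=n^{1/8}\tanh(n^{-1/8}\mathcal Y)$, entrywise. Set the diagonal of $\mathcal M_k(\tilde{\mathcal Y})\mathcal M_k(\tilde{\mathcal Y})^\top$ to zero, and let $\hat U_k$ hold orthonormal eigenvectors for its $r_k$ largest eigenvalues. Define
> $$\mathcal C_k=\{\hat U_k+B:\ \hat U_k^\top B=0,\ \|B\|\le\tau\},\qquad \mathcal C_0=\{\mathcal G:\|\mathcal G\|_F\le2\sqrt N\}.$$
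> Start from $F_0=(\hat U_1,\hat U_2,\hat U_3,0)$.
>
> *Iteration.* For $t=0,1,\dots$, with $\mathcal X_t=\mathcal X(F_t)$, set
> $$\begin{aligned}
> \mathcal S_{t+1}&=\mathcal T_{\zeta_t}(\mathcal Y-\mathcal X_t),\\
> U_{k,t+1}&=\operatorname{Proj}_{\mathcal C_k}\big(U_{k,t}-\tfrac{\eta}{N}\nabla_{U_k}\mathcal L(F_t,\mathcal S_{t+1})\big),\qquad k=1,2,3,\\
> \mathcal G_{t+1}&=\operatorname{Proj}_{\mathcal C_0}\big(\mathcal G_t-\eta\nabla_{\mathcal G}\mathcal L(F_t,\mathcal S_{t+1})\big).
> \end{aligned}$$

To project onto $\mathcal C_k$, one removes the component of $B$ along $\hat U_k$ and clips its singular values at $\tau$. Each iteration costs $O(n^4)$ operations. The algorithm uses neither $\alpha$, $\nu$ nor $\kappa$. Diagonal deletion is borrowed from spectral tensor completion [22].

### 2.3 Performance guarantees

**Theorem 1 (Exact threshold).** *Consider the model of Section 2.1, and let $\eta>0$ be a sufficiently small absolute constant.*

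*(a) If $\alpha<\alpha_\star(\rho)$, then with high probability*
$$\|\mathcal X_t-\mathcal X_\star\|_1\le CN(1-n^{-3})^t\qquad\text{for all }t\ge0 .$$

*(b) If $\alpha>\alpha_\star(\rho)$ and $\nu$ does not depend on $n$, then with high probability*
$$\|\mathcal X_t-\mathcal X_\star\|_F\ge c\|\mathcal X_\star\|_F\qquad\text{for all }t\ge n^3\log n .$$

The next theorem shows that the threshold belongs to the loss, and not only to this algorithm. Call $F$ *admissible* if each $U_k$ has full column rank and the projector onto its column space is within $2\tau$ of $U_k^\star U_k^{\star\top}$ in spectral norm. The core of an admissible $F$ is unrestricted.

**Theorem 2 (Landscape).** *In the model of Section 2.1, the following hold with high probability. They hold simultaneously for all choices of the nonzero magnitudes in $\mathcal S_\star$.*

*(a) If $\alpha<\alpha_\star(\rho)$, every admissible $F$ satisfies*
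$$\|\mathcal Y-\mathcal X(F)\|_1-\|\mathcal Y-\mathcal X_\star\|_1\ge c\|\mathcal X(F)-\mathcal X_\star\|_1. \tag{2}$$
*If moreover $\mathcal X(F)\ne\mathcal X_\star$, the $\ell_1$ loss has a strictly negative directional derivative at $F$.*

*(b) If $\alpha>\alpha_\star(\rho)$, then $\mathcal G_\star$ is not a local minimizer of $\mathcal G\mapsto\|\mathcal Y-(U_1^\star,U_2^\star,U_3^\star)\cdot\mathcal G\|_1$. Nor is $\mathcal X_\star$ a limit of tensors $\mathcal X(F^j)$ that satisfy*
$$\nabla_{\mathcal G}\mathcal L\big(F^j,\mathcal T_{\zeta^j}(\mathcal Y-\mathcal X(F^j))\big)=0$$
*for thresholds $\zeta^j\downarrow0$. In particular, it is not a limit of fixed points of ScaledGD with vanishing thresholds.*

These theorems have three consequences.

- **Unknown subspaces are free.** Algorithm 1 reaches the level at which $\ell_1$ decoding with the true factors fails.
- **The threshold does not depend on the condition number.** It is the same for every core with $\kappa\le n^{c_0}$. In this random model, that settles the question in [1] of removing $\kappa$ from the corruption level.
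- **Tensors beat matricization.** If $\alpha>1-\rho_k$, almost every column of $\mathcal M_k(\mathcal Y)$ has fewer than $r_k$ clean entries. The rank of that matricization then fails to determine it, even when its column space and the corrupted positions are revealed. Section 4 shows that $\alpha_\star(\rho)$ exceeds $1-\rho_k$ over a wide range.

## 3 Outline of the analysis

Let $F_\star=(U_1^\star,U_2^\star,U_3^\star,\mathcal G_\star)$. Let $P$ be the projector onto
$$\mathbb V=\{(U_1^\star,U_2^\star,U_3^\star)\cdot\mathcal H:\ \mathcal H\in\mathbb R^{r_1\times r_2\times r_3}\}.$$
Write $\mathcal M_k(\mathcal X_\star)=U_k^\star\breve U_k^\top$, and let $Q_k$ be an orthonormal basis of the column space of $\breve U_k$. The lemmas below are proved in the appendices.

**Lemma 1 (Regular factors).** *With high probability, for each $k$:*

- *(R1) $\|P-\rho I\|_\infty=o(1)$.*
- *(R2) $\|x\|_1\ge c\sqrt n\|x\|$ for all $x$ in the column space of $U_k^\star$.*
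- *(R3) $\|Q_k^\top y\|=\tilde O(\|y\|_1/n+\|y\|/\sqrt n)$ for all $y$.*
- *(R4) $\|\mathcal X_\star\|_\infty=\tilde O(1)$.*

Except in Lemma 6, we now fix factors that satisfy (R1)–(R4).

**Locating the threshold.** A *sign pattern of density $\alpha$* is a vector $s\in\{0,\pm1\}^N$ with i.i.d. entries, each equal to $+1$ or $-1$ with probability $\alpha/2$ apiece. Define
$$K(s)=\{g:\|g\|_\infty\le1,\ g_i=s_i\text{ whenever }s_i\ne0\},$$
$$\psi_s(\mathcal Z)=\min_{g\in K(s)}\langle g,\mathcal Z\rangle=\langle s,\mathcal Z\rangle-\sum_{i:s_i=0}|\mathcal Z_i|.$$
The function $\psi_s$ is $1$-Lipschitz in $\ell_1$. For $s=\operatorname{sgn}(\mathcal S_\star)$,
$$\|\mathcal S_\star-\mathcal Z\|_1-\|\mathcal S_\star\|_1\ge-\psi_s(\mathcal Z), \tag{3}$$
with equality for all sufficiently small $\mathcal Z$. For a box $K\subseteq[-1,1]^N$, put
$$m(K)=\max_{\mathcal Z\in\mathbb V,\ \|\mathcal Z\|_F=1}\ \min_{g\in K}\langle g,\mathcal Z\rangle .$$
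By the minimax theorem, $m(K)_+=\min_{g\in K}\|Pg\|$.

**Lemma 2 (Approximate certificates).** *Let $s$ have density $\alpha$. If $\alpha<\alpha_\star(\rho)$, then $\mathbb E\,m(K(s))_+=o(\sqrt N)$. If $\alpha>\alpha_\star(\rho)$, then $m(K(s))\ge c\sqrt N$ with high probability.*

**From approximate certificates to sharpness.** The next inequality converts slack in the density into an $\ell_1$ margin, on an arbitrary set.

**Lemma 3 (Comparison).** *Let $s$ and $s'$ have densities $\alpha$ and $\alpha+2\delta\le1$, where $0<\delta\le\alpha/2$. For every compact $\mathcal K\subset\mathbb R^N$,*
$$\mathbb E\max_{\mathcal Z\in\mathcal K}\big\{\delta\|\mathcal Z\|_1+(1-\delta)\psi_s(\mathcal Z)\big\}\le\mathbb E\max_{\mathcal Z\in\mathcal K}\psi_{s'}(\mathcal Z).$$

For $E=(D_1,D_2,D_3,\mathcal H)$, define
$$\mathcal N(E)=\sqrt N\|\mathcal H\|_F+n\sigma_{\max}\sum_k\|D_k\|_{2,1}.$$

**Lemma 4 (Linearized sharpness).** *Let $s$ have density $\alpha<\alpha_\star(\rho)$. There is a constant $\delta\in(0,1)$ such that, with high probability, every $E$ satisfies*
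$$-(1-\delta)\,\psi_s(J_{F_\star}(E))\ge\delta\|J_{F_\star}(E)\|_1-n^{-1/5}\mathcal N(E).$$

**Passing to the manifold.** The size of the linearization error in $\ell_1$ depends on which Tucker factorization is used. The next lemma selects one for which it is small.

**Lemma 5 (Choice of factorization).** *Let $F$ be admissible, $\Delta=\mathcal X(F)-\mathcal X_\star$ and $\ell=\|\Delta\|_1$. There is $E=(D_1,D_2,D_3,\mathcal H)$ such that $\tilde F=F_\star+E$ represents the same tensor as $F$, with the same column spaces, and*
$$\|D_k\|\le C\tau,\qquad\mathcal N(E)=\tilde O(\ell),\qquad\|\Delta-J_{F_\star}(E)\|_1+\|\Delta-J_{\tilde F}(E)\|_1=\tilde O(\tau\ell).$$

*Proof of Theorem 2.* Let $s=\operatorname{sgn}(\mathcal S_\star)$. For small $c_0$ we have $\tilde O(n^{-1/5})=o(1)$.

(a) Take $E$ from Lemma 5. By Lemma 4,
$$-\psi_s(\Delta)\ge-\psi_s(J_{F_\star}(E))-o(\ell)\ge(\delta-o(1))\ell .$$
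Together with (3), this proves (2). The maps $J_F$ and $J_{\tilde F}$ have the same range, and this range contains $\mathcal Z=-J_{\tilde F}(E)$. We have $\|\mathcal X(F)+\mathcal Z-\mathcal X_\star\|_1=o(\ell)$. By convexity of the norm and (2), the directional derivative along a preimage of $\mathcal Z$ is at most $-(c-o(1))\ell$.

(b) Lemma 2 gives $\mathcal Z\in\mathbb V$ with $\psi_s(\mathcal Z)>0$. It is a descent direction, by the equality case of (3).

Suppose that a sequence $F^j$ as in the statement exists. Since $\mathcal X_\star$ has multilinear rank exactly $(r_1,r_2,r_3)$, the product projectors $P^j$ of the factors converge to $P$. Let $g^j$ be $(\mathcal Y-\mathcal X(F^j))/\zeta^j$ clipped to $[-1,1]$. Then $P^jg^j=0$, and $g^j\in K(s)$ for large $j$. Hence $m(K(s))_+=0$, contradicting Lemma 2. ∎

**Spectral initialization.** It remains to reach the admissible region.

**Lemma 6.** *For every $\alpha<1$, with high probability $\|\hat U_k\hat U_k^\top-U_k^\star U_k^{\star\top}\|=\tilde O(n^{-1/4})$ for each $k$.*

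Appendix F deduces Theorem 1 from these results.

## 4 Numerical values of the threshold

The table evaluates (1) for $n\times n\times n$ tensors of rank $(r,r,r)$. It contains no simulation results.

| $r/n$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 |
|---|---|---|---|---|---|---|---|---|
| Threshold $\alpha_\star((r/n)^3)$ | 0.960 | 0.888 | 0.795 | 0.686 | 0.566 | 0.439 | 0.310 | 0.185 |
| Limit for one matricization | 0.9 | 0.8 | 0.7 | 0.6 | 0.5 | 0.4 | 0.3 | 0.2 |

The threshold is close to linear over this range, in qualitative agreement with the boundary reported in [1]. At $r=n/2$, exact recovery is possible with a majority of the entries corrupted.

## 5 Conclusions

We located the corruption threshold of $\ell_1$-based Tucker RPCA at proportional rank and showed that soft thresholding attains it in polynomial time. Three questions remain open.

- *Speed.* Does unmodified ScaledGD attain the threshold with a constant decay rate?
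- *Arbitrary conditioning.* Can the restriction $\kappa\le n^{c_0}$ be removed?
- *Other losses.* Counting dimensions rules out recovery only for $\alpha>1-\rho$. Our converse concerns the $\ell_1$ loss and soft thresholding, so other methods may succeed between $\alpha_\star(\rho)$ and $1-\rho$.

## A Proof of Lemma 1

The standard facts (F1)–(F5) and Lemmas 7–8 are stated in Appendix G.

By (F2), with high probability all entries of $U_k^\star U_k^{\star\top}$ are within $C\sqrt{\log n/n}$ of those of $(r_k/n_k)I$. Since $P$ is the Kronecker product of these projectors, (R1) follows. Property (R2) is (F1).

**Step 1: contracting the core.** Let $\bar{\mathcal G}=\mathcal G_\star/\sigma_{\min}$ and $A(x)=\sum_ax_a\bar{\mathcal G}_{a,:,:}$. Contracting any one mode of $\bar{\mathcal G}$ with a standard Gaussian vector $\gamma$ gives a matrix Gaussian series. Its variance parameter is at most $\kappa^2$, because its two variance matrices are the Gram matrices of the other two matricizations. By (F3),
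$$\mathbb E\|A(\gamma)\|\le C\kappa\sqrt{\log n}. \tag{4}$$
Each row $v_l$ of $U_3^\star$ is distributed as $r_3$ coordinates of a normalized Gaussian vector in $\mathbb R^{n_3}$. So (F3) also gives, with high probability,
$$\max_l\max_{\|x\|\le1}\|A(x)v_l\|\le C\kappa\sqrt{\log n/n}. \tag{5}$$
Condition on such a $U_3^\star$.

Given $U_2^\star$, each entry of $\mathcal X_\star$ is the inner product of a row of $U_1^\star$ with a fixed vector. By (5) that vector has norm $\tilde O(\sqrt n)$. Now (F2) and a union bound give (R4).

**Step 2: chaining.** We prove (R3) for $k=1$; the other modes are symmetric. A unit vector in the range of $Q_1$, reshaped as a matrix, equals $W(x)=U_2^\star A(x)U_3^{\star\top}$ for some $\|x\|\le1$.

Let $h=C\kappa(\log n)/n$. Let $d(x)$ be the Frobenius distance from $W(x)$ to the set $\{W:\|W\|_\infty\le h\}$. For fixed $\|x\|\le2$, (5) and (F2) show that $d(x)=0$ with probability at least $1/2$. Also, $d(x)$ is $\|A(x)\|$-Lipschitz in $U_2^\star$. Hence
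$$\mathbb P(d(x)>u)\le C\exp(-cnu^2/\|A(x)\|^2). \tag{6}$$

By (4) and (F4), the unit ball has a $\kappa2^{-j}$-net in the norm $\|A(\cdot)\|$ with log-cardinality at most $C4^j\log n$. For $j=0$ we may take the net $\{0\}$. Let $x_j$ be the approximation of $x$ in the $j$-th net, and let $j_0=\lceil\log_2n\rceil$. Then $\|A(x_j-x_{j-1})\|\le3\kappa2^{-j}$. By (6) and a union bound over such pairs of net points, with high probability
$$d(x_j-x_{j-1})\le C\kappa\sqrt{\log n/n}\qquad\text{for all }x\text{ and all }1\le j\le j_0 .$$
Finally, $\|W(x-x_{j_0})\|_F\le\kappa/\sqrt n$. Summing the increments gives $W(x)=W'+W''$ with $\|W'\|_\infty=\tilde O(1/n)$ and $\|W''\|_F=\tilde O(n^{-1/2})$. Taking the inner product with $y$ proves (R3). ∎

## B Proof of Lemma 2

Only (R1) is used. Put $\Psi=(P-\rho I)/\sqrt{\rho(1-\rho)}$. Then
$$\|\Psi\|\le C,\qquad\|\Psi\|_\infty=o(1),\qquad\Psi^2=I+\theta\Psi,\quad\text{where }\theta=\frac{1-2\rho}{\sqrt{\rho(1-\rho)}}.$$

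### B.1 Graph sums

Let $H$ be a connected multigraph in which all degrees are even. Loops are allowed and count twice. Define
$$t_H=\frac1N\sum_{\phi:V(H)\to[N]}\ \prod_{uv\in E(H)}\Psi_{\phi(u)\phi(v)} .$$

**Claim 1.** *$t_H=L_H+O_H(\|\Psi\|_\infty)$, where $L_H$ depends only on $H$ and $\rho$.*

We use induction on the number of edges. With no edges, $t_H=1$. If some vertex has degree two and no loop, we sum over its label and use $\Psi^2=I+\theta\Psi$. This gives $t_H=t_{H'}+\theta t_{H''}$, where $H'$ and $H''$ are connected, have even degrees, and have fewer edges.

Suppose now that there is no such vertex. We show $|t_H|\le C\|\Psi\|_\infty$. Let $A$ be an inclusion-minimal nonempty vertex set with at most two boundary edges. All cuts are even, so either $A=V(H)$ or $A$ has exactly two boundary edges.

In the second case, an Euler tour shows that the edges not inside $A$ form one trail. It joins vertices $a,b\in A$, and its interior lies outside $A$. Summing over the labels outside $A$ gives a matrix entry $R_{\phi(a)\phi(b)}$, and $\|R\|\le C$. This is a case of the bound in [23], and it can be seen as follows. Follow the trail, applying $\Psi$ to the current label at each edge. At the first visit to a repeated vertex, copy the label into a new tensor factor, which is an isometry. At later visits, project onto equality of the two labels. At the last visit, apply the adjoint of the copying map. Thus $R$ is a product of operators of bounded norm.

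It remains to bound the sum over the labels in $A$, and we may take absolute values. If $|A|=1$, that vertex carries a loop, which supplies the factor $\|\Psi\|_\infty$.

If $|A|\ge2$, every nonempty proper subset of $A$ has at least four boundary edges. A partition of $A$ into $p\ge2$ parts therefore has at least $(4p-2)/2=2p-1$ crossing edges. Remove one edge inside $A$. By (F5), the remaining edges contain two edge-disjoint spanning trees of $A$. Bound the removed edge by $\|\Psi\|_\infty$ and the other non-tree edges by $C$. Then apply Cauchy–Schwarz to the two tree products. Each squared tree product sums to at most $CN$, since the rows of $\Psi$ have bounded norm. This proves Claim 1.

### B.2 State evolution

Let $\mathsf s$ have the law of one entry of $s$, and let $Z$ be an independent standard Gaussian. Let $p(z,s)$ be a polynomial whose monomials have odd degree and which satisfies $\mathbb E[Zp(Z,\mathsf s)]=0$. For $\epsilon>0$ and independent standard Gaussian vectors $\omega^j$, define
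$$u^0=\omega^0,\qquad z^{j+1}=-\Psi u^j,\qquad u^j=p(z^j,s)+\epsilon\omega^j\quad(j\ge1).$$

**Claim 2.** *Fix the number of steps. At a uniformly random coordinate, these vectors converge jointly in law and in all moments. The limits $Z^j$ of the $z^j$ are centered, jointly Gaussian, and independent of the limits of $(s,\omega^0,\omega^1,\dots)$. Writing $U^j$ for the limit of $u^j$, we have $\mathbb EZ^{i+1}Z^{j+1}=\mathbb EU^iU^j$.*

*Universality.* Consider $N^{-1}\sum_i\mathbb E\,q(s_i,\omega_i,z_i)$ for a monomial $q$. If $q$ has odd degree, this vanishes by symmetry. Otherwise, unroll the recursion into a finite linear combination of sums over labeled trees. Each edge carries an entry of $\Psi$. Each vertex carries a monomial in $(s,\omega)$ whose degree has the same parity as the degree of the vertex.

Group the labelings according to which vertices share a label. The expectation vanishes unless the monomials in each group have even total degree. So only quotient graphs with even degrees contribute. Möbius inversion expresses the sums over distinct labels through unrestricted sums over further quotients, which again have even degrees. The moment is therefore a fixed linear combination of the $t_H$.

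By Claim 1, each moment is bounded uniformly over all projectors $P$, and it has the same limit whenever $\|\Psi\|_\infty\to0$. We may thus compute the limit for a uniformly random projector of rank $\lfloor\rho N\rfloor$.

*The random projector.* We show by induction that the empirical laws converge weakly in probability. The uniform moment bounds upgrade this to convergence of moments.

Suppose this holds up to $z^j$. The space $\mathbb W=\operatorname{span}(u^0,\dots,u^{j-1},z^1,\dots,z^j)$ is invariant under $P$. Given $s$, the $\omega$'s and $z^1,\dots,z^j$, the restriction of $P$ to $\mathbb W^\perp$ is a uniformly random projector of rank $\rho N+O(1)$.

The condition on $p$ gives $\mathbb EU^iZ^l=0$ for all $i,l\le j$. The fresh terms $\epsilon\omega^i$ make the limiting Gram matrix of the spanning vectors nonsingular. Hence
$$u^j=\sum_{i<j}c_iu^i+u_\perp+o_{\mathbb P}(\sqrt N),$$
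where $u_\perp$ is the component in $\mathbb W^\perp$ and the $c_i$ are the regression coefficients of $U^j$ on $U^0,\dots,U^{j-1}$.

By conditional invariance, $\langle u_\perp,\Psi u_\perp\rangle=o_{\mathbb P}(N)$. Therefore $\|\Psi u_\perp\|^2=\|u_\perp\|^2+o_{\mathbb P}(N)$. The component of $\Psi u_\perp$ orthogonal to $u_\perp$ has a uniform direction in a subspace of bounded codimension. Thus, for a fresh standard Gaussian vector $\gamma$,
$$z^{j+1}=\sum_{i<j}c_iz^{i+1}+\frac{\|u_\perp\|}{\sqrt N}\gamma+o_{\mathbb P}(\sqrt N).$$
This completes the induction and gives the stated covariance. The limit law is determined by its moments, so Claim 2 follows.

### B.3 An approximate fixed point

For $\lambda>0$, let $\pi(z,s)$ equal $\lambda s$ if $s\ne0$, and equal $z$ clipped to $[-\lambda,\lambda]$ if $s=0$. Applied entrywise, $\pi$ is the projection onto $\lambda K(s)$. With $\pi=\pi(Z,\mathsf s)$, define
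$$b=\mathbb E[Z\pi]=(1-\alpha)\mathbb P(|Z|<\lambda),\qquad e=\mathbb E[\pi(\pi-Z)]=\lambda\big(\alpha\lambda-(1-\alpha)\mathbb E(|Z|-\lambda)_+\big).$$

The objective in (1) equals $\mathbb E(Z-\pi)^2=1-b+e$, and its derivative is $2e/\lambda$. At its minimizer $\lambda_0$ we have $e=0$, and $e>0$ for $\lambda>\lambda_0$. The minimum is strictly increasing in $\alpha$. So $b(\lambda_0)>\rho$ when $\alpha<\alpha_\star(\rho)$, and $b(\lambda_0)<\rho$ when $\alpha>\alpha_\star(\rho)$.

Fix $\lambda>\lambda_0$. Put $v=\sqrt{b(1-b)+e}$ and $f(z,s)=(\pi(z,s)-bz)/v$. Then $f$ is jointly odd, and
$$\mathbb Ef^2=1,\qquad\mathbb E[Zf]=0,\qquad\chi:=\mathbb E(\partial_zf)^2=b(1-b)/v^2<1 .$$

Let $p$ be the truncation, at a large degree, of the Hermite expansion of $f$ in $z$. Since $s$ takes three values, $p$ is an odd polynomial in $(z,s)$. Set $\epsilon^2=1-\mathbb Ep^2$. This is positive, and it tends to zero as the degree grows.

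Apply Claim 2. Every $Z^j$ has variance one. Let $d_j=\mathbb E(Z^{j+1}-Z^j)^2$. The Hermite expansion and the inequality $1-q^i\le i(1-q)$ for $|q|\le1$ give
$$d_{j+1}\le\chi d_j+2\epsilon^2 .$$
Moreover,
$$z^j+\Psi f(z^j,s)=z^j-z^{j+1}+\Psi\big(f(z^j,s)-u^j\big),\qquad \mathbb E\big(f(Z^j,\mathsf s)-U^j\big)^2=2\epsilon^2 .$$
So, for any $\epsilon'>0$, a large degree and a large $j$ give a vector $z=z^j$ such that
$$R:=z+\Psi f(z,s)\quad\text{satisfies}\quad\limsup_N N^{-1}\mathbb E\|R\|^2\le\epsilon' . \tag{7}$$

### B.4 The two sides of the threshold

From here on, $\pi$ denotes the vector $\pi(z,s)$.

*Below the threshold.* The ratio $b^2/(b+e)$ exceeds $\rho$ at $\lambda_0$ and tends to zero as $\lambda\to\infty$. Choose $\lambda>\lambda_0$ at which it equals $\rho$. Then $v\sqrt{\rho(1-\rho)}=b(1-\rho)$, which gives $PR=P\pi/b$. Since $\pi/\lambda\in K(s)$ and $\epsilon'$ is arbitrary, (7) yields $\mathbb E\,m(K(s))_+=o(\sqrt N)$.

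*Above the threshold.* In the same way, choose $\lambda>\lambda_0$ with $(1-b)^2/(1-b+e)=1-\rho$. Then $v\sqrt{\rho(1-\rho)}=(1-b)\rho$. For $w=\pi-z$, this gives $(I-P)w=-(1-b)(I-P)R$.

The projection property of $\pi$ gives $\langle\lambda g,w\rangle\ge\langle\pi,w\rangle$ for all $g\in K(s)$. Hence
$$\lambda\,m(K(s))_+\|w\|\ge\langle\pi,w\rangle-\lambda\sqrt N\|R\| .$$
By Claim 2, $\mathbb E\langle\pi,w\rangle/N\to e>0$ and $\mathbb E\|w\|^2\le CN$. For small $\epsilon'$, Cauchy–Schwarz gives $\mathbb E\,m(K(s))_+^2\ge cN$. Lemma 8 and Chebyshev's inequality finish the proof. ∎

## C Proofs of Lemmas 3 and 4

### C.1 Proof of Lemma 3

We replace one coordinate at a time, as in the proof of the contraction principle [24]. Write $\psi(s,x)=sx-\mathbf 1_{s=0}|x|$. It suffices to show, for scalar $s,s'$ and continuous functions $A,x$ on $\mathcal K$, that
$$\mathbb E\max\{A+\delta|x|+(1-\delta)\psi(s,x)\}\le\mathbb E\max\{A+\psi(s',x)\}. \tag{8}$$

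For each value of $s$, let $(A_s,x_s)$ be the values at a maximizer on the left. Under any coupling of $s$ and $s'$, the right side is at least $\mathbb EA_s+\mathbb E\psi(s',x_s)$. Put $T=\mathbb E\psi(s,x_s)$, and consider three couplings.

- Move mass $\delta$ from $0$ to each of $\pm1$. Then $\mathbb E\psi(s',x_s)=T+2\delta|x_0|$.
- Move mass $\delta$ from $-1$ to $1$, and mass $2\delta$ from $0$ to $-1$. Then $\mathbb E\psi(s',x_s)\ge T+2\delta x_{-1}$.
- Use the mirror image of the previous coupling. Then $\mathbb E\psi(s',x_s)\ge T-2\delta x_1$.

Let $M=\max(|x_0|,x_{-1},-x_1)$. For each of the three values of $s$ we have $|x_s|\le\psi(s,x_s)+2M$. The best of the three couplings therefore gives at least
$$T+2\delta M\ge(1-\delta)T+\delta\,\mathbb E|x_s| .$$
This proves (8). ∎

### C.2 Proof of Lemma 4

Put $\alpha_j=\alpha+2j\delta$, with $0<\delta\le\alpha/2$ so small that $\alpha_3<\alpha_\star(\rho)$. Below, $s^{(j)}$ denotes a sign pattern of density $\alpha_j$.

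**Step 1: a strict margin on $\mathbb V$.** Apply Lemma 3 to the unit sphere of $\mathbb V$, with densities $\alpha_2$ and $\alpha_3$. On that sphere $\|\mathcal Z\|_1\ge c\sqrt N$, by Lemma 7(a). Lemma 2 bounds the right side by $o(\sqrt N)$. Hence
$$\mathbb E\,m(K(s^{(2)}))\le-c\sqrt N . \tag{9}$$

**Step 2: smoothing the signs.** Let $\Omega$ contain each coordinate independently with probability $\alpha_2$. Let $\xi$ be an independent standard Gaussian vector, and choose $a>0$ with $\mathbb P(|\xi_i|\ge a)=\alpha_1/\alpha_2$. On $\Omega$, let $y_i$ be $\xi_i/a$ clipped to $[-1,1]$. Off $\Omega$, let $y_i=0$.

The pattern $s_i^{(1)}=y_i\mathbf 1_{|y_i|=1}$ has density $\alpha_1$, and
$$K':=\{g:\|g\|_\infty\le1,\ g=y\text{ on }\Omega\}\subseteq K(s^{(1)}).$$
Round each $y_i$, $i\in\Omega$, independently and without bias to $\pm1$. This produces a pattern of density $\alpha_2$. Since $m(K')$ is convex in $y$, Jensen's inequality and (9) give $\mathbb E\,m(K')\le-c\sqrt N$. By Lemma 8, the box $K'$ meets $\mathbb V^\perp$ with probability $1-O(1/N)$.

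**Step 3: a Lipschitz certificate.** Let
$$g^0=y,\qquad g^{j+1}=\operatorname{Proj}_{K'}\big((I-P)g^j\big),\qquad g=g^T,\quad T=\lceil\sqrt n\rceil .$$
This is projected gradient descent with unit step on the convex, $1$-smooth function $\frac12\|Pg\|^2$. When $K'$ meets $\mathbb V^\perp$, the standard convergence rate gives $\|Pg\|^2\le N/T$. Therefore
$$\mathbb E\|Pg\|\le Cn^{-1/4}\sqrt N . \tag{10}$$

Given $\Omega$, the map $\xi\mapsto g$ is odd. Treating $\Omega$ and its complement separately,
$$\|g^{j+1}(\xi)-g^{j+1}(\xi')\|^2\le a^{-2}\|\xi-\xi'\|^2+\|g^j(\xi)-g^j(\xi')\|^2 .$$
So $g$ has conditional mean zero and is $Cn^{1/4}$-Lipschitz in $\xi$.

Let $g_{k,i}$ be the $i$-th row of $\mathcal M_k(g)$. The Gaussian Poincaré inequality, applied to each of the at most $n$ coordinates of $Q_k^\top g_{k,i}$, gives $\mathbb E[\|Q_k^\top g_{k,i}\|^2\mid\Omega]\le Cn^{3/2}$. Gaussian concentration over the at most $3n$ slices then gives
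$$\mathbb E\max_{k,i}\|Q_k^\top g_{k,i}\|\le Cn^{3/4}. \tag{11}$$

**Step 4: conclusion.** Since $g\in K(s^{(1)})$, every $E$ satisfies
$$\psi_{s^{(1)}}(J_{F_\star}(E))\le\langle g,J_{F_\star}(E)\rangle\le\|Pg\|\,\|\mathcal H\|_F+\sigma_{\max}\sum_k\|D_k\|_{2,1}\max_i\|Q_k^\top g_{k,i}\| .$$
Let $\mathcal K=\{J_{F_\star}(E):\mathcal N(E)\le1\}$. By (10) and (11), $\mathbb E\max_{\mathcal K}\psi_{s^{(1)}}\le Cn^{-1/4}$. Lemma 3 now gives
$$\mathbb E\max_{\mathcal Z\in\mathcal K}\{\delta\|\mathcal Z\|_1+(1-\delta)\psi_s(\mathcal Z)\}\le Cn^{-1/4}.$$
The maximum is nonnegative because $0\in\mathcal K$. By Markov's inequality it is at most $n^{-1/5}$ with high probability. The lemma follows by homogeneity. ∎

## D Proof of Lemma 5

Let $\Pi_k$ project onto the column space of $U_k$, and let $\Pi_k^\perp=I-\Pi_k$. Since $\tau=o(1)$, these column spaces inherit (R2) with a smaller constant. So Lemma 7 applies to them. We also use the following bounds, and their versions in the other modes:
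$$\|(D,A_2,A_3)\cdot\mathcal G_\star\|_1\le n\sigma_{\max}\|D\|_{2,1}\|A_2\|\|A_3\|,\qquad\|(A_1,A_2,A_3)\cdot\mathcal H\|_1\le\sqrt N\|\mathcal H\|_F\prod_k\|A_k\|. \tag{12}$$
Both follow from Cauchy–Schwarz, the first slice by slice.

**Step 1: $\|\Delta\|_F\le C\ell/n$.** Let $A=\Pi_1^\perp\mathcal M_1(\mathcal X_\star)=-\Pi_1^\perp\mathcal M_1(\Delta)$. The rows of $A$ lie in the range of $U_3^\star\otimes U_2^\star$. By Minkowski's inequality and Lemma 7(a),
$$\ell\ge\sum_j\|A_{:,j}\|\ge\Big(\sum_i\|A_{i,:}\|_1^2\Big)^{1/2}\ge cn\|A\|_F .$$
The same holds in the other modes. So $\mathcal X'=(\Pi_1,\Pi_2,\Pi_3)\cdot\mathcal X_\star$ satisfies $\|\mathcal X'-\mathcal X_\star\|_F\le C\ell/n$. Lemma 7(a) also gives
$$c\sqrt N\|\mathcal X(F)-\mathcal X'\|_F\le\|\mathcal X(F)-\mathcal X'\|_1\le\ell+\sqrt N\|\mathcal X'-\mathcal X_\star\|_F .$$
The triangle inequality proves the step.

**Step 2: a correction that is small in $\ell_{2,1}$.** Fix $k$. Using the preconditioner of ScaledGD, set
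$$\bar D=\mathcal M_k(\Delta)\breve U_k(\breve U_k^\top\breve U_k)^{-1}.$$
Then $U_k^\star+\bar D=\mathcal M_k(\mathcal X(F))\breve U_k(\breve U_k^\top\breve U_k)^{-1}$, so $\Pi_k^\perp(U_k^\star+\bar D)=0$. Applying (R3) to each row of $\mathcal M_k(\Delta)$ and using Step 1,
$$n\sigma_{\max}\|\bar D\|_{2,1}=\tilde O(\ell+n\|\Delta\|_F)=\tilde O(\ell). \tag{13}$$

**Step 3: making it small in spectral norm too.** Let $W=\Pi_k^\perp\bar D=-\Pi_k^\perp U_k^\star$, so that $\|W\|\le2\tau$. Let $I$ index the $\lfloor c'n\rfloor$ largest rows of $\bar D$, with $c'$ from Lemma 7(b). Split $\bar D=\bar D_I+\bar D_{I^c}$ accordingly. Then
$$\|\bar D_{I^c}\|_F\le C\|\bar D\|_{2,1}/\sqrt n .$$

Let $L$ be the restriction of $\Pi_k^\perp$ to vectors supported on $I$. By Lemma 7(b), $L$ is injective and $\|L^\dagger\|\le C$. Define
$$D_k=L^\dagger W+(W-LL^\dagger W).$$
Then $\Pi_k^\perp D_k=W$ and $\|D_k\|\le C\tau$. Substituting $W=L\bar D_I+\Pi_k^\perp\bar D_{I^c}$ gives $\|D_k-\bar D_I\|_F\le C\|\bar D_{I^c}\|_F$. Hence $\|D_k\|_{2,1}\le C\|\bar D\|_{2,1}$, and (13) holds for $D_k$ as well.

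**Step 4: the core and the remainders.** The matrix $\tilde U_k=U_k^\star+D_k$ has singular values $1+O(\tau)$ and is annihilated by $\Pi_k^\perp$. It therefore spans the column space of $U_k$. Thus, for some $\mathcal H$,
$$\mathcal X(F)=(\tilde U_1,\tilde U_2,\tilde U_3)\cdot(\mathcal G_\star+\mathcal H).$$
By Lemma 7(a), (12) and (13),
$$c\sqrt N\|\mathcal H\|_F\le\|(\tilde U_1,\tilde U_2,\tilde U_3)\cdot\mathcal H\|_1\le\ell+\|(\tilde U_1,\tilde U_2,\tilde U_3)\cdot\mathcal G_\star-\mathcal X_\star\|_1=\tilde O(\ell).$$
So $\mathcal N(E)=\tilde O(\ell)$.

Finally, expand $\Delta-J_{F_\star}(E)$ and $\Delta-J_{\tilde F}(E)$ multilinearly around $F_\star$. Each is a sum of boundedly many terms, and each term contains at least two of $D_1,D_2,D_3,\mathcal H$. By (12), each term has $\ell_1$ norm at most $C\tau\mathcal N(E)$. This proves the lemma. The same expansion gives a bound that we need in Appendix F:
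$$\|\Delta-J_{\tilde F}(E)\|_F\le C\tau(\|\mathcal G_\star\|_F+\|\mathcal H\|_F). \tag{14}$$
∎

## E Proof of Lemma 6

Let $\Lambda=n^{1/8}$ and $\varphi(x)=\mathbb E\,\Lambda\tanh((x+S)/\Lambda)$, where $S\sim\nu$. The function $\varphi$ is odd, $a:=\varphi'(0)\in[1-\alpha,1]$, and $|\varphi'''|\le2/\Lambda^2$. Hence $|\varphi'(x)-a|\le x^2/\Lambda^2$.

Let $B=\tilde O(1)$ be the deterministic bound in (R4). Define $\beta(x)=\varphi(x)-ax$ on $[-B,B]$, and extend it continuously by constants. Then $\beta$ is odd and $L$-Lipschitz, with $L=B^2/\Lambda^2=\tilde O(n^{-1/4})$.

Write $M=\mathcal M_k(\mathcal X_\star)$. On the event (R4),
$$\mathcal M_k(\tilde{\mathcal Y})=A+W,\qquad A=aM+\beta(M).$$
Given $\mathcal X_\star$, the entries of $W$ are independent, centered and bounded by $2\Lambda$.

**Step 1: the bias.** Condition on $\breve U_k$ and fix a unit vector $x\in\mathbb R^{n_k}$. The law of $U_k^\star$ is invariant under sign changes of its rows, and $\beta$ is odd. So the cross terms vanish, and
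$$\mathbb E\|x^\top\beta(M)\|^2=\sum_ix_i^2\,\mathbb E\|\beta(M_{i,:})\|^2\le L^2\sigma_{\max}^2 .$$
The function $\|x^\top\beta(M)\|$ is $L\sigma_{\max}$-Lipschitz in $U_k^\star$. By (F2) and a union bound over a $1/2$-net of the sphere, $\|\beta(M)\|\le CL\sigma_{\max}$ with high probability.

**Step 2: the Gram matrix.** The following four bounds hold with high probability.

- $\|AA^\top-a^2MM^\top\|=\tilde O(n^{7/4})$, by Step 1.
- Every diagonal entry of $MM^\top$ is within $\tilde O(n^{3/2})$ of $\|M\|_F^2/n_k$, by (F2).
- $\|WA^\top\|\le C\Lambda\sqrt n\|A\|=\tilde O(n^{13/8})$, by Hoeffding's inequality and nets of the sphere in $\mathbb R^{n_k}$.
- $\|WW^\top-\mathbb EWW^\top\|\le C\Lambda^2n^{3/2}\sqrt{\log n}=\tilde O(n^{7/4})$, by the Bernstein bound in (F3) applied to the columns. The summands have norm at most $C\Lambda^2n$, and the variance parameter is at most $C\Lambda^4n^3$.

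The matrix $\mathbb EWW^\top$ is diagonal, and deleting the diagonal of a matrix at most doubles its norm. So the matrix used by Algorithm 1 is within $\tilde O(n^{7/4})$ of
$$a^2\big(MM^\top-\|M\|_F^2I/n_k\big).$$
The top $r_k$ eigenvectors of this matrix span the column space of $U_k^\star$, and its eigengap is at least $cn^2/\kappa^2$. The Davis–Kahan theorem completes the proof. ∎

## F Proof of Theorem 1

Let $\mathcal C=\mathcal C_1\times\mathcal C_2\times\mathcal C_3\times\mathcal C_0$. On the event of Lemma 6, every $F\in\mathcal C$ is admissible, and
$$U_k^\star=(\hat U_k+B_k^\star)R_k^\star,\qquad R_k^\star=\hat U_k^\top U_k^\star,\qquad\hat U_k^\top B_k^\star=0,\qquad\|B_k^\star\|\le\tau/2 .$$
For $E=(D_1,D_2,D_3,\mathcal H)$, put $|E|^2=\|\mathcal H\|_F^2+N\sum_k\|D_k\|_F^2$.

**Step 1: a one-step inequality.** Let $\phi_\zeta(y)=|y|$ for $|y|\ge\zeta$, and $\phi_\zeta(y)=(y^2/\zeta+\zeta)/2$ otherwise. This function is convex, $1$-Lipschitz and $(1/\zeta)$-smooth. It is nondecreasing in $\zeta$, and $|y|\le\phi_\zeta(y)\le|y|+\zeta/2$. Define
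$$h_\zeta(F)=\sum_i\phi_\zeta\big((\mathcal Y-\mathcal X(F))_i\big),\qquad h_t=h_{\zeta_t}(F_t).$$
Since $y-\mathcal T_\zeta(y)=\zeta\phi_\zeta'(y)$, the step $F_{t+1}-F_t$ minimizes
$$\langle\nabla h_{\zeta_t}(F_t),E\rangle+|E|^2/(2\eta\zeta_t)\qquad\text{subject to }F_t+E\in\mathcal C .$$

If $F$ and $F+E$ lie in $\mathcal C$, multilinear expansion gives, with absolute constants,
$$\|\mathcal X(F+E)-\mathcal X(F)\|_F\le C|E|,\qquad\|\mathcal X(F+E)-\mathcal X(F)-J_F(E)\|_F\le C|E|^2/\sqrt N .$$
So for $\zeta\le1$ and small $\eta$,
$$h_\zeta(F+E)\le h_\zeta(F)+\langle\nabla h_\zeta(F),E\rangle+|E|^2/(2\eta\zeta).$$
Compare the actual step with $uE'$, where $F_t+E'\in\mathcal C$ and $u\in[0,1]$. Convexity of $\phi_\zeta$ gives
$$h_{t+1}\le(1-u)h_t+u\Big(\|\mathcal Y-\mathcal X_t-J_{F_t}(E')\|_1+\frac{N\zeta_t}2\Big)+\frac{u^2|E'|^2}{2\eta\zeta_t}. \tag{15}$$
Taking $u=0$ shows that $h_t$ is nonincreasing.

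**Step 2: a feasible direction toward the truth.** Let $F\in\mathcal C$, with $U_k=\hat U_k+B_k$. Take $E$, $\tilde F$ and $\ell$ from Lemma 5, and let $\mathcal Z=-J_{\tilde F}(E)$. We have $\tilde U_k=U_kR_k$, where $R_k=R_k^\star+\hat U_k^\top D_k$ has singular values $1+O(\tau)$. Set
$$D_k'=-(I-U_k\hat U_k^\top)D_kR_k^{-1}=(B_k^\star-B_k)R_k^\star R_k^{-1}.$$
The second equality uses $(I-U_k\hat U_k^\top)\tilde U_k=0$.

The columns of $-D_k-D_k'R_k$ lie in the column space of $U_k$. Hence $\mathcal Z=J_F(E')$ for some $E'=(D_1',D_2',D_3',\mathcal H')$. Since $\hat U_k^\top U_k=I$ and $\hat U_k^\top D_k'=0$,
$$\mathcal H'=(\hat U_1^\top,\hat U_2^\top,\hat U_3^\top)\cdot\mathcal Z,\qquad\mathcal G+\mathcal H'=(\hat U_1^\top,\hat U_2^\top,\hat U_3^\top)\cdot(\mathcal X(F)+\mathcal Z).$$

We check that $F+E'\in\mathcal C$. Since $R_k^\star R_k^{-1}=I+O(\tau)$, we have $\|B_k+D_k'\|\le\tau/2+C\tau^2\le\tau$. Next, $\|\mathcal X(F)\|_F\le C\sqrt N$ implies $\|\mathcal H\|_F\le C\sqrt N$. So (14) gives
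$$\|\mathcal G+\mathcal H'\|_F\le\|\mathcal X_\star\|_F+C\tau\sqrt N\le2\sqrt N .$$

Finally, $\|\mathcal H'\|_F\le\|\mathcal Z\|_F\le C\mathcal N(E)/n$ and $\|D_k'\|_F\le C\|D_k\|_{2,1}\le C\mathcal N(E)/n^2$. Therefore
$$|E'|^2=\tilde O(\ell^2/n),\qquad\|\mathcal X(F)+J_F(E')-\mathcal X_\star\|_1=o(\ell). \tag{16}$$

**Step 3: part (a).** Let $e_t=h_t-\|\mathcal S_\star\|_1$. By (2), $\|\mathcal X_t-\mathcal X_\star\|_1\le Ce_t$. It suffices to prove $e_t\le4N\zeta_t$, which we do by induction. Initially $e_0\le\|\mathcal X_\star\|_1+N/2\le4N$.

If $e_t\le2N\zeta_t$, monotonicity gives $e_{t+1}\le4N\zeta_{t+1}$. Otherwise $2N\zeta_t<e_t\le4N\zeta_t$, and (15) and (16) give
$$e_{t+1}\le\Big(1-u+\frac u4+o(u)+\tilde O(n^2)u^2\Big)e_t .$$
With $u=4n^{-3}$, the right side is at most $(1-n^{-3})e_t\le4N\zeta_{t+1}$ for large $n$. This proves (a).

**Step 4: part (b).** By Lemma 2 there is $\mathcal Z\in\mathbb V$ with $\|\mathcal Z\|_F=\sqrt N$ and $\psi_s(\mathcal Z)\ge c_1N$, where $s=\operatorname{sgn}(\mathcal S_\star)$. Since $\nu$ is fixed, there is a constant $a>0$ such that, with high probability, at most $(c_1/8)^2N$ entries of $\mathcal S_\star$ have magnitude in $(0,a)$.

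For $S\ne0$ we have $|S-x|\le|S|-\operatorname{sgn}(S)x+2(|x|-|S|)_+$. The last term is at most $2|x|$, and at most $x^2/(2a)$ when $|S|\ge a$. Let $\epsilon=\min(1,c_1a/2)$ and $\mathcal X^\circ=\mathcal X_\star+\epsilon\mathcal Z$. Then
$$\|\mathcal Y-\mathcal X^\circ\|_1\le\|\mathcal S_\star\|_1-c_1\epsilon N+\frac{\epsilon^2N}{2a}+\frac{c_1\epsilon N}4\le\|\mathcal S_\star\|_1-\frac{c_1\epsilon N}2 . \tag{17}$$

Project $\mathcal X^\circ$ onto the product of the column spaces of $F_t$. This changes it by at most $C\tau N$ in $\ell_1$. The singular values of $U_{k,t}$ are at least one, so the projection has a core $\mathcal G^\circ_t$ of norm at most $\|\mathcal X^\circ\|_F\le2\sqrt N$.

Apply (15) with $E'=(0,0,0,\mathcal G_t^\circ-\mathcal G_t)$ and $u=n^{-2}$, during the first $n^3$ iterations at which $\zeta_t\le n^{-1/2}$. These end before time $n^3\log n$, and $\zeta_t\ge1/n$ throughout. For $e_t^\circ=h_t-\|\mathcal Y-\mathcal X^\circ\|_1$, we obtain
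$$e_{t+1}^\circ\le(1-u)e_t^\circ+u\cdot o(N).$$
Since $e_t^\circ$ is nonincreasing and $e_0^\circ\le3N$, it follows that $e_t^\circ\le o(N)$ for all $t\ge n^3\log n$. For these $t$, (17) gives
$$\sqrt N\|\mathcal X_t-\mathcal X_\star\|_F\ge\|\mathcal S_\star\|_1-\|\mathcal Y-\mathcal X_t\|_1\ge c_1\epsilon N/4 .$$
This proves (b). ∎

## G Technical lemmas

### G.1 Standard facts

In (F1) and (F2), $U\in\mathbb R^{n\times r}$ is uniformly distributed among matrices with orthonormal columns, and $r/n$ is bounded away from one.

**(F1) Kashin's theorem [25].** With high probability, $\|Ux\|_1\ge c\sqrt n\|x\|$ for all $x$.

**(F2) Concentration [26].** If $f$ is $L$-Lipschitz in Frobenius norm, then $\mathbb P(|f(U)-M|>u)\le Ce^{-cnu^2/L^2}$, where $M$ is a median or the mean of $f(U)$.

**(F3) Matrix concentration [27].** For fixed $d_1\times d_2$ matrices $A_i$ and independent standard Gaussians $\gamma_i$,
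$$\mathbb P\Big(\Big\|\sum_i\gamma_iA_i\Big\|>u\Big)\le(d_1+d_2)e^{-u^2/(2v)},\qquad v=\max\Big(\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big).$$
For independent centered symmetric $d\times d$ matrices with $\|X_i\|\le R$ and $v=\|\sum_i\mathbb EX_i^2\|$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>u\Big)\le2d\,e^{-u^2/(2v+2Ru/3)}.$$

**(F4) Dual Sudakov inequality of Pajor and Tomczak-Jaegermann; see [24].** For any norm $\|\cdot\|_*$, the Euclidean unit ball has an $\epsilon$-net in that norm with log-cardinality at most $C(\mathbb E\|\gamma\|_*)^2/\epsilon^2$, where $\gamma$ is a standard Gaussian vector.

**(F5) Tree packing theorem of Nash-Williams [28] and Tutte.** A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $p$ parts has at least $2(p-1)$ crossing edges.

### G.2 Spread subspaces

Part (a) of the next lemma is the tensorization argument used in [29].

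**Lemma 7.** *Suppose that subspaces $\mathbb U_k\subseteq\mathbb R^{n_k}$ satisfy $\|x\|_1\ge c\sqrt n\|x\|$ for all $x\in\mathbb U_k$.*

*(a) Every $x$ in a tensor product of $j$ of these subspaces satisfies $\|x\|_1\ge(c\sqrt n)^j\|x\|$.*

*(b) There is $c'>0$ such that every $y$ with at most $c'n$ nonzero entries is at distance at least $c'\|y\|$ from $\mathbb U_k$.*

*Proof.* (a) Suppose that the rows of a matrix $A$ satisfy $\|x\|_1\ge a\|x\|$ and its columns satisfy $\|x\|_1\ge b\|x\|$. Minkowski's inequality gives
$$\|A\|_1\ge a\sum_i\|A_{i,:}\|\ge a\Big(\sum_j\|A_{:,j}\|_1^2\Big)^{1/2}\ge ab\|A\|_F .$$
Now use induction on $j$.

(b) Let $x$ be the projection of $y$ onto $\mathbb U_k$, and let $d=\|y-x\|$. Then
$$c\sqrt n(\|y\|-d)\le\|x\|_1\le\sqrt{c'n}\,\|y\|+\sqrt n\,d .$$
For small $c'$, this implies $d\ge c'\|y\|$. ∎

### G.3 Random boxes

**Lemma 8.** *If $K$ is a product of independent random closed subintervals of $[-1,1]$, then $m(K)$ and $m(K)_+$ have variance at most $4$.*

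*Proof.* Let $\mathcal Z$ attain the maximum that defines $m(K)$. Resampling the $i$-th interval lowers $m(K)$ by at most $2|\mathcal Z_i|$. The one-sided Efron–Stein inequality bounds the variance by $\mathbb E\sum_i4\mathcal Z_i^2=4$. Taking the positive part does not increase the variance. ∎
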